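# Learning Realizable-Statistic Models with an Unknown Linear Statistic: Full-Rank Two-Layer Networks under Any Bounded Input Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A realizable-statistic model (RSM) assumes that a statistic of the conditional label distribution lies in a known function class. Existing algorithms build a convex surrogate from that statistic, so they must be told what it is. We study RSMs in which the statistic is an *unknown* linear map of the label mean. This setting includes two-layer neural networks whose output matrix has full column rank.

We show that such ReLU networks, with bounded weights and noiseless labels, can be learned under every input distribution on the unit ball. The time is polynomial in the input and output dimensions, the width, the weight bound and $1/\epsilon$. Previous polynomial-time algorithms required Gaussian or symmetric inputs. If the output matrix is well conditioned, the result extends to bounded stochastic labels whose noise covariance is known, or that are observed twice, or that split into three conditionally independent groups that are each well conditioned. For a well-conditioned output matrix and a single bounded label with arbitrary noise, we obtain quasi-polynomial time for ReLU, sigmoid and softmax units. In particular, the observed class probabilities of softmax regression under an unknown, well-conditioned label-noise matrix can be learned in quasi-polynomial time. Our learners are improper: they estimate every realizable statistic without identifying any of them.

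## 1 Introduction

Agarwal [1] introduced RSMs to describe stochastic labels that admit efficient PAC learning. In the concrete models of [1], a known linear statistic of the label distribution, such as the class probabilities or tag marginals, is a sigmoid or softmax of a linear function of the input. A matching convex surrogate then learns under any input distribution, as GLM-tron does for one output [13].

Suppose the learner does not know which statistic is realizable. If $B\,\mathbf E[Y\mid x]=\phi(Wx+b)$ for an unknown invertible matrix $B$, then

$$\mathbf E[Y\mid x]=A\,\phi(Wx+b),\qquad A=B^{-1}.$$

This is a two-layer network with both layers unknown. When $\phi$ is the softmax and $A$ is stochastic, it is multiclass logistic regression with an unknown label-noise matrix.

Some condition on $A$ is necessary. A network with one output and $O(k)$ ReLUs can compute a parity of $k$ bits, and parities are exponentially hard for statistical queries [14]. Assuming local pseudorandom generators exist, any superconstant width is already hard [6].

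For $A$ of full column rank, polynomial-time algorithms were given by Bakshi, Jayaram and Woodruff [3] for Gaussian inputs, and by Ge, Kuditipudi, Li and Wang [10] for symmetric, non-degenerate inputs. For general inputs, the guarantees we know of are exponential in the width [3], in the number of outputs [12], or in $1/\epsilon$ [11]. **We show that full column rank suffices under every bounded input distribution** (Table 1).

The argument has three components.

1. We use a kernel forecaster whose errors are nearly uncorrelated with polynomials of the input and of its own forecast. This is defensive forecasting [19], in the efficient form of Farina and Perdomo [8, 9], with the kernel of [18]. We claim no novelty for it.

2. A ReLU $h=\max(u,0)$ satisfies $h(h-u)=0$, an equation that is linear in the first two moments of the label mean. (Quadratic identities also underlie the neuron detector of [10].) A forecaster of these moments learns to obey all $k$ equations without being told them. The equations have up to $2^k$ solutions, but the true one is the largest in every hidden coordinate. Each coordinate of the forecast can therefore err in only one direction. Since its average error is nearly zero, it barely errs at all.

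3. One noisy label does not reveal the second moment. For this case we construct polynomials of polylogarithmic degree that detect the sign of a unit's error. Rational approximation is the usual tool [4, 15, 16], but clearing the denominator magnifies the approximation error too much. We suppress that error with a high power of an equation that the unit satisfies.

**Table 1.** Learning $x\mapsto A\,\mathrm{ReLU}(Wx+b)$ with $k$ hidden units to squared error $\epsilon$. The parameter $\Lambda$ bounds the width, the number of outputs and the norms. The algorithms of [3, 10] also recover the parameters; ours do not.

| Result | Inputs | Output matrix | Labels | Time |
|---|---|---|---|---|
| [13] | any bounded | known, well conditioned | any bounded noise | polynomial |
| [3] | Gaussian | rank $k$ | noiseless or additive noise | polynomial |
| [10] | symmetric, non-degenerate | rank $k$ | independent additive noise | polynomial |
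| [11] | any bounded | any | any bounded noise | $2^{\mathrm{poly}(\Lambda/\epsilon)}$ |
| **Theorem 4(i)** | any bounded | rank $k$ | noiseless | polynomial |
| **Theorems 4(ii), 6** | any bounded | well conditioned | known covariance, two labels, or three independent groups | polynomial |
| **Theorem 4(iii)** | any bounded | well conditioned | any bounded noise | $e^{O(\log^4(\Lambda/\epsilon))}$ |

**Organization of the paper.** Section 2 defines the model and states the main results. Sections 3–5 treat neural networks, multiclass classification, and multi-label learning and ranking. Proofs are in the Appendix.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. We write $A^+$ for the pseudoinverse, $B_j$ for row $j$ of $B$, and $\sigma(u)=1/(1+e^{-u})$. Constants in $O(\cdot)$ are absolute. Running times count real arithmetic operations and calls to standard convex programs of polynomial size. They bound both training and the evaluation of the predictor.

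## 2 RSMs with an Unknown Statistic and Main Results

### 2.1 The Model

**Problem setup.** Fix $\Lambda\ge2$. The input $X$ has an arbitrary distribution on the unit ball of $\mathbb R^d$. The label $Y\in\mathbb R^s$ satisfies $\|Y\|\le\Lambda$, and its conditional mean $m(x)=\mathbf E[Y\mid X=x]$ satisfies $\|m(x)\|\le1$. Finite label sets are embedded in $\mathbb R^s$.

From $n$ independent examples the learner produces an estimate $\hat m$ of $m$. We bound errors in expectation over the sample and a fresh $X$. Confidence $1-\delta$ follows from Markov's inequality on replacing $\epsilon\in(0,1)$ by $\epsilon\delta$.

**Definition 1 (Function classes).** Each class consists of functions $x\mapsto h(x)+Cx+c$, where $h(x)\in\mathbb R^k$.

- In $\mathcal Q_{\rm sig}$, $h(x)=\sigma(Wx+b)$ coordinatewise.
- In $\mathcal Q_{\rm soft}$, $h(x)=\mathrm{softmax}(Wx+b)$.
- In $\mathcal Q^D_{\rm ReLU}$, $h=\mathrm{ReLU}(Wx+b+Uh)$. The units are divided into $D$ layers, and $U_{ji}=0$ unless unit $i$ is in an earlier layer than unit $j$. Thus $U=0$ when $D=1$.

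**Definition 2 (Realizable statistic).** A matrix $B\in\mathbb R^{k\times s}$ is a *$\mathcal Q$-realizable statistic* if $x\mapsto Bm(x)$ belongs to $\mathcal Q$, where $k$, $s$ and the norms of $B,W,b,U,C,c$ are all at most $\Lambda$.

This is the RSM of [1] for the statistic $B\,\mathbf E[Y]$. Our learners are given $\Lambda$ but not $B$.

### 2.2 Main Results

We first describe the forecaster. For a vector-valued polynomial $f(x,z)=\sum_j\Theta_j(x,z)^{\otimes j}$, define

$$\mathrm{wt}(f)=\sum_j3^j\|\Theta_j\|,$$

minimized over such representations. This *weight* is subadditive, and it is submultiplicative when one factor is scalar.

**Proposition 1 (Forecasting against polynomial tests).** *Let $K$ be a compact convex subset of the Euclidean ball of radius $\sqrt2$. Let the examples be i.i.d. pairs $(X,\zeta)$ with $\|\zeta\|\le2\Lambda$. Suppose that $z^*(x)\in K$ for all $x$, and that $\mathbf E\|\mathbf E[\zeta\mid X]-z^*(X)\|\le\beta$.*

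*There is an algorithm that maps $n$ examples and an input $x$ to a finitely supported distribution $\pi(x)$ on $K$ such that, for $z\sim\pi(X)$ and every polynomial $f$,*

$$\big|\mathbf E\langle f(X,z),z^*(X)-z\rangle\big|\le\xi\,\mathrm{wt}(f),\qquad \xi=\frac{8\Lambda}{\sqrt n}+3\beta.\tag{1}$$

*It uses $O(n^2)$ projections onto $K$, and otherwise time polynomial in $n$ and the dimensions.*

Our first main result applies when $m(x)m(x)^\top$ can be estimated with small bias. For noiseless labels, $YY^\top$ is an exact estimate.

**Theorem 2 (Polynomial time, given second moments).** *Suppose each example comes with a matrix $\hat S$ such that $\|\hat S\|\le\Lambda$ and*

$$\mathbf E\big\|\mathbf E[\hat S\mid X]-m(X)m(X)^\top\big\|\le\beta.$$

*There is an algorithm running in time $\mathrm{poly}(n,d,s)$ whose output satisfies, for every $D$ and every $\mathcal Q^D_{\rm ReLU}$-realizable statistic $B$,*

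$$\mathbf E\|B(\hat m(X)-m(X))\|^2\le\Lambda^{O(1)}\big(n^{-1/2}+\beta\big)^{4^{-D}}.$$

For one hidden layer and $\beta=0$, error $\epsilon$ therefore needs $\Lambda^{O(1)}/\epsilon^8$ examples, independently of $d$.

Our second main result assumes nothing about the labels beyond boundedness and realizability, as in [1].

**Theorem 3 (Quasi-polynomial time, from one noisy label).** *There is an algorithm running in time $\mathrm{poly}(n,d,s)$ whose output satisfies $\mathbf E\|B(\hat m(X)-m(X))\|^2\le\epsilon$*

*(i) for every $\mathcal Q^1_{\rm ReLU}$-realizable $B$, with $n=\exp(O(\log^4(\Lambda/\epsilon)))$;*

*(ii) for every $\mathcal Q_{\rm sig}$- or $\mathcal Q_{\rm soft}$-realizable $B$, with $n=\exp(O(\log^7(\Lambda/\epsilon)))$.*

## 3 Neural Networks

When the output matrix of a network is injective, its left inverse is a realizable statistic. This gives the following result.

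**Theorem 4 (Learning full-rank networks).** *Let $m(x)=Ah(x)+Cx+c$, where $h$ is as in Definition 1 and $A\in\mathbb R^{s\times k}$ has rank $k$. Suppose that $s$ and the norms of all parameters are at most $\Lambda$. In each case below, one can achieve $\mathbf E\|\hat m(X)-m(X)\|^2\le\epsilon$ under every input distribution on the unit ball.*

*(i) If $Y=A\,\mathrm{ReLU}(WX+b)$, then $\mathrm{poly}(\Lambda/\epsilon)$ examples and $\mathrm{poly}(d,\Lambda/\epsilon)$ time suffice. No bound on the condition number of $A$ is needed.*

*(ii) Let $\|A^+\|\le\Lambda$, and let $h$ consist of ReLUs in a constant number of layers. Polynomial time and sample size suffice if the conditional covariance of $Y$ given $X$ is known, for example if it is zero. They also suffice if each input comes with two conditionally independent labels.*

*(iii) Let $\|A^+\|\le\Lambda$, and let $h$ be one ReLU, sigmoid or softmax layer. For arbitrary bounded label noise, the quasi-polynomial bounds of Theorem 3 suffice.*

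No rank or separation condition is placed on $W$, and the width may exceed the input dimension. In part (ii), the rank condition concerns the units of all layers together. It covers, for example, residual networks of constant depth whose units write to linearly independent directions of the output.

## 4 Multiclass Classification

Suppose a clean class is drawn from $\mathrm{softmax}(Wx+b)$ and then passed through a column-stochastic noise matrix $T$. If $T$ is known, one can correct the loss for it [17]. The usual estimates of an unknown $T$ start from the noisy class probabilities [17], so those must be learned first.

**Theorem 5 (Softmax regression with an unknown noise matrix).** *Let there be $k\le\Lambda$ classes, with observed class probabilities $T\,\mathrm{softmax}(Wx+b)$. Suppose $T$ is unknown and invertible, and $\|T^{-1}\|,\|W\|,\|b\|\le\Lambda$.*

*In time $\mathrm{poly}(d)\exp(O(\log^7(\Lambda/\epsilon)))$, one can estimate these probabilities to expected squared error $\epsilon$. In the same time one can come within $\epsilon$ of the Bayes risk, in expectation, for any $[0,1]$-valued loss on the observed labels.*

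The guarantee concerns the observed labels because the clean classes are not identifiable in general. For comparison, multiclass linear classifiers without a margin are hard for statistical queries under some noise matrices [7].

## 5 Multi-Label Learning and Subset Ranking

Let $Y\in\{0,\dots,r\}^s$. The case $r=1$ is multi-label prediction with the Hamming loss. General $r$ is subset ranking with the discounted cumulative gain (DCG) loss of [1]. Here conditional independence within one label can replace a second label.

**Theorem 6 (Polynomial time from one stochastic label).** *Let $\mathbf E[Y\mid x]=A\,\mathrm{ReLU}(Wx+b)$. Suppose the coordinates of $Y$ split into three known groups that are conditionally independent given $X$, and that the corresponding row blocks $A_1,A_2,A_3$ of $A$ each have rank $k$. Let $r$, $s$ and the norms of $A,A_i^+,W,b$ be at most $\Lambda$.*

*Then time $\mathrm{poly}(d,\Lambda/\epsilon)$ suffices to estimate $\mathbf E[Y\mid x]$ to expected squared error $\epsilon$. It also suffices to come within $\epsilon$ of the Bayes risk, in expectation, for the Hamming loss (when $r=1$) or the DCG loss.*

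## 6 Conclusion

A learner need not know which linear statistic is realizable in order to estimate it. As a consequence, bounded two-layer ReLU networks with an injective output layer can be learned from noiseless labels in polynomial time, under any bounded input distribution.

Our predictors are improper, and we have not optimized the exponents. For a single label with arbitrary noise, and for sigmoid and softmax units, we obtain only quasi-polynomial time. Whether polynomial time is possible in those cases remains open.

# Appendix

Appendix A proves the results of Section 2. Appendices B–D prove those of Sections 3–5.

## A Supplement to Section 2 (Main Results)

### A.1 Proof of Proposition 1

We use the standard bound for projected gradient ascent [20]. If $a_{i+1}$ is the projection of $a_i+\eta r_i$ onto a closed convex set containing $a$, then

$$\sum_i\langle r_i,a-a_i\rangle\le\frac{\|a-a_1\|^2}{2\eta}+\frac\eta2\sum_i\|r_i\|^2.\tag{2}$$

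**The kernel.** Put $\omega=\langle x,x'\rangle+\langle z,z'\rangle$, and let

$$\kappa((x,z),(x',z'))=\frac1{2-\omega/3}=\frac12\sum_{j\ge0}6^{-j}\omega^j.$$

Since $\|(x,z)\|^2\le3$, we have $\kappa\le1$. Let $\mathcal H$ be the space of vector-valued functions whose coordinates lie in the reproducing kernel Hilbert space of $\kappa$. Then $\|g(x,z)\|\le\|g\|_{\mathcal H}$. The series for $\kappa$ gives

$$\|f\|_{\mathcal H}^2\le2\sum_j6^j\|\Theta_j\|^2\le2\,\mathrm{wt}(f)^2.$$

**The inner loop.** Given $x$ and a function $g$ with $\|g\|_{\mathcal H}\le1$, start from a fixed $z_1\in K$ and set

$$z_{i+1}=\mathrm{Proj}_K\big(z_i+3g(x,z_i)/\sqrt n\big).$$

Let $\pi_g(x)$ be uniform on $z_1,\dots,z_n$. The set $K$ has diameter at most 3, so (2) gives

$$\mathbf E_{z\sim\pi_g(x)}\langle g(x,z),z'-z\rangle\le3/\sqrt n\qquad\text{for all }z'\in K.\tag{3}$$

**The outer loop.** Start from $g_1=0$. On example $(X_t,\zeta_t)$, form

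$$R_t=\mathbf E_{z\sim\pi_{g_t}(X_t)}\big[\kappa((X_t,z),\cdot)(\zeta_t-z)\big]\in\mathcal H.$$

Then $\|R_t\|_{\mathcal H}\le2\Lambda+2$. Let $g_{t+1}$ be the projection of $g_t+R_t/((2\Lambda+2)\sqrt n)$ onto the unit ball of $\mathcal H$. Output $\pi(x)=\frac1n\sum_{t=1}^n\pi_{g_t}(x)$. Each $g_t$ has at most $n^2$ kernel terms, which gives the running time.

**Analysis.** Let $\|f\|_{\mathcal H}\le1$. By (2),

$$\frac1n\sum_t\langle f,R_t\rangle\le\frac1n\sum_t\langle g_t,R_t\rangle+\frac{2\Lambda+2}{\sqrt n}.$$

By the reproducing property, $\langle f,R_t\rangle=\mathbf E_z\langle f(X_t,z),\zeta_t-z\rangle$, and similarly for $g_t$. The function $g_t$ is independent of example $t$. So, in expectation, replacing $\zeta_t$ by $z^*(X_t)$ changes each side by at most $\beta$.

After this replacement, the left side has expectation $\mathbf E\langle f(X,z),z^*(X)-z\rangle$. The first term on the right is at most $3/\sqrt n$ by (3). Hence

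$$\mathbf E\langle f(X,z),z^*(X)-z\rangle\le(2\Lambda+5)/\sqrt n+2\beta.$$

Applying this to $\pm f/(\sqrt2\,\mathrm{wt}(f))$ proves (1). ∎

### A.2 Proof of Theorem 2

Apply Proposition 1 with

$$K=\{(v,S):S=S^\top,\ S\succeq vv^\top,\ \mathrm{tr}\,S\le1\},\qquad\zeta=(Y,\hat S),\qquad z^*=(m,mm^\top).$$

Projection onto $K$ is a semidefinite program. Let $\hat m(x)$ be the mean of $v$ under $\pi(x)$. This algorithm does not depend on $B$.

Write $\lesssim$ for an inequality up to a factor $\Lambda^{O(1)}$. We may assume $\xi\le1$, since the error never exceeds $4\Lambda^2$. Fix a realizable $B$ and define the affine functions

$$\hat h(x,v)=Bv-Cx-c,\qquad\hat u(x,v)=Wx+b+U\hat h(x,v).$$

Their weights are $\lesssim1$. At $v=m(x)$ they equal the true activations $h(x)$ and pre-activations $u(x)$, and $h=\mathrm{ReLU}(u)$.

Given a forecast $z=(v,S)$, let $V$ be Gaussian with mean $v$ and covariance $S-vv^\top$. Write $\mathbf E_V$ for expectation over $V$ alone, so that $\mathbf E_V\|V\|^2\le1$. Define

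$$F_j=h_j(X)-\hat h_j(X,V),\qquad a_j=\mathbf E_VF_j=\langle B_j,m(X)-v\rangle.$$

**Step 1: the forecast obeys each unit's equation.** Let

$$\psi_j(x,z)=\mathbf E_V\big[\hat h_j(x,V)\big(\hat h_j(x,V)-\hat u_j(x,V)\big)\big].$$

The integrand has the form $(\alpha^\top V+\ell(x))(\alpha'^\top V+\ell'(x))$ with $\ell,\ell'$ affine. Hence

$$\psi_j=\alpha^\top S\alpha'+\ell(x)\,\alpha'^\top v+\ell'(x)\,\alpha^\top v+\ell(x)\ell'(x).$$

This is affine in $z$, and both it and its gradient $G_j(x)$ in $z$ have weight $\lesssim1$. Moreover $\psi_j(x,z^*(x))=h_j(h_j-u_j)=0$. The test $f=-\psi_jG_j$ therefore satisfies $\langle f,z^*-z\rangle=\psi_j^2$, and (1) gives

$$\mathbf E\psi_j^2\lesssim\xi.\tag{4}$$

**Step 2: the forecast is nearly unbiased.** The constant test $f=(B_j,0)$ gives

$$|\mathbf Ea_j|\lesssim\xi.\tag{5}$$

**Step 3: its errors are nearly one-sided.** Let $e_l$ be the maximum of $\mathbf EF_j^2$ over the first $l$ layers, with $e_0=0$. Take a unit $j$ in one of the first $l$ layers. Since $h_j(h_j-u_j)=0$ and $2h_j-u_j=|u_j|$, we have

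$$\hat h_j(\hat h_j-u_j)=F_j^2-|u_j|F_j.$$

Also $u_j-\hat u_j=\sum_iU_{ji}F_i$. Therefore

$$\mathbf E_VF_j^2=|u_j|a_j+r_j,\qquad r_j=\psi_j-\mathbf E_V\Big[\hat h_j\sum_iU_{ji}F_i\Big].\tag{6}$$

The sum involves only the first $l-1$ layers. By (4) and Cauchy–Schwarz,

$$\mathbf E|r_j|\lesssim(\xi+e_{l-1})^{1/2}.$$

If $a_j<0$, then (6) gives $a_j^2\le\mathbf E_VF_j^2\le r_j$. So $a_j\ge-\sqrt{|r_j|}$ always. Together with (5), this gives

$$\mathbf E|a_j|\le\mathbf Ea_j+2\,\mathbf E\sqrt{|r_j|}\lesssim(\xi+e_{l-1})^{1/4}.$$

Take expectations in (6), and use $|u_j|\lesssim1$ and $e_{l-1}\lesssim1$. We obtain

$$e_l\lesssim(\xi+e_{l-1})^{1/4}.$$

On iterating, the exponents of $\Lambda$ form a geometric series, so $e_D\lesssim\xi^{4^{-D}}$. Finally, Jensen's inequality gives

$$\mathbf E\|B(\hat m-m)\|^2\le\sum_j\mathbf Ea_j^2\le k\,e_D.\qquad∎$$

### A.3 Polynomials That Detect the Sign of an Error

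Throughout this subsection, variables range over $[-\Lambda,\Lambda]$, and $L=\log_2\Lambda$. The *size* of a polynomial is the value obtained by replacing every coefficient by its absolute value and every variable by $\Lambda$. Size is subadditive and submultiplicative, and it bounds the polynomial on the cube.

**Lemma 1 (Suppressing the approximation error).** *Let $\Gamma,M\ge1$ and $0<\rho,\theta\le1$, and put $\eta=\rho/(8\Gamma)$. Suppose that a function $F$ and polynomials $P,Q,w,g_0$ satisfy the following on the cube:*

*(a) $1\le Q\le M$ and $|P/Q-F|\le\eta$;*

*(b) $|w|\le\Gamma|F|+\rho/4$;*

*(c) $|F|,|g_0|\le\Gamma$, and $Fg_0\ge F^2-\theta$ wherever $|w|\le\rho$.*

*Let $\lambda=\Gamma^2/\eta^2$ and $q=\lceil\log_4(\lambda M/\theta)\rceil$. Then*

$$g=g_0+\lambda(w/\rho)^{2q}P$$

*satisfies $Fg\ge F^2-2\theta$ on the cube.*

*Proof.* If $|F|\ge2\eta$, then (a) gives $FP\ge F^2/2\ge2\eta^2$. If $|F|<2\eta$, then $|FP|\le6\eta^2M\le M$, and $|w|\le\rho/2$ by (b). In both cases,

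$$\lambda(w/\rho)^{2q}FP\ge-\lambda4^{-q}M\ge-\theta.$$

With (c), this proves the claim where $|w|\le\rho$. Where $|w|>\rho$, we must have $|F|\ge2\eta$. There $Fg\ge-\Gamma^2+2\lambda\eta^2=\Gamma^2\ge F^2$. ∎

We use two approximation facts.

**Newman's theorem [16].** For $N\ge5$, let $p(t)=\prod_{j=0}^{N-1}(t+e^{-j/\sqrt N})$. Then

$$\left|\,|t|-t\,\frac{p(t)-p(-t)}{p(t)+p(-t)}\right|\le3e^{-\sqrt N}\qquad(|t|\le1).$$

The denominator is an even polynomial with nonnegative coefficients, so it is at least $2p(0)\ge2e^{-N^{3/2}/2}$. Also $p(1)\le2^N$. Take $t=u/\Lambda$ and $N=O(L^2)$, and divide numerator and denominator by $2p(0)$. This gives:

$(\ast)$ *For any fixed $c$, the function $|u|$ is within $\Lambda^{-c}$ of a ratio $P_0/Q_0$, where $Q_0\ge1$ and both polynomials have size $e^{O(L^3)}$.*

**Taylor polynomials.** Let $E_N(u)=\sum_{j\le N}u^j/j!$, so that $|E_N(u)|\le e^{|u|}$. The Lagrange remainder shows that $E_N>0$ on $\mathbb R$ for even $N$, and that

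$$|E_N(u)-e^u|\le e^{N/8}(e/8)^{N+1}\le e^{-N/2}\qquad(|u|\le N/8).\tag{7}$$

It follows (compare [5]) that

$$0\le1/E_N(t)-e^{-t}\le2e^{-N/8}\qquad(t\ge0).\tag{8}$$

Indeed, for $t\le N/8$ this follows from (7). For larger $t$, use $1/E_N(t)\le1/E_N(N/8)$.

**Lemma 2 (ReLU).** *Let $F=\max(u,0)-a$. There is a polynomial $g(u,a)$ of size $e^{O(L^4)}$ such that $Fg\ge F^2-1/\Lambda$ on the cube.*

*Proof.* Apply Lemma 1 with

$$\theta=\frac1{2\Lambda},\qquad\Gamma=g_0=2\Lambda,\qquad\rho=\Big(\frac\theta{4\Lambda}\Big)^2,\qquad w=a(a-u)=F(F-|u|).$$

Condition (a) follows from $(\ast)$ and $\max(u,0)=(u+|u|)/2$, with $M$ and the size of $P$ at most $e^{O(L^3)}$. Condition (b) holds because $\big|F-|u|\big|\le2\Lambda$.

For (c), note that $Fg_0-F^2=F(2\Lambda-F)$ is nonnegative when $F\ge0$. If $F<0$ and $|w|\le\rho$, then $F^2\le w\le\rho$, so $F(2\Lambda-F)\ge-4\Lambda\sqrt\rho=-\theta$.

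Finally $q=O(L^3)$, and $w/\rho$ has size $e^{O(L)}$. ∎

**Lemma 3 (Logistic).** *Let $F=\sigma(u)b-\sigma(-u)a$. There is a polynomial $g(u,a,b)$ of size $e^{O(L^7)}$ such that $Fg\ge F^2-1/\Lambda$ on the cube.*

*Proof.* Let $\theta=1/(2\Lambda)$, and let $\nu=\Lambda^{-c}$ for a sufficiently large absolute constant $c$. Put $u_0=1+\ln(1/\nu)$ and $\rho=\nu^5$. Choose an even $N=O(L)$ with $N\ge8(u_0+1)$ and $4\Lambda^5e^{-N/8}\le\rho/4$. Define

$$G=bE_N(u)-a,\qquad w=a^2b^2G,\qquad g_0=b(u+u_0)+a(u-u_0).$$

Both $G$ and $w/\rho$ have size $e^{O(L^2)}$. We verify the conditions of Lemma 1.

*Condition (b).* Suppose $|u|\le N/8$. Since $be^u-a=(1+e^u)F$, inequality (7) gives

$$|w|\le\Lambda^4(1+e^{N/8})|F|+\Lambda^5e^{-N/2}.$$

Suppose instead that $|u|>N/8$. Solving the definition of $F$ for $b$ if $u>0$, and for $a$ if $u<0$, gives

$$\min(|a|,|b|)\le2|F|+\Lambda e^{-|u|}.$$

Also $|F|\le\Lambda$ and $|G|\le2\Lambda e^{|u|}$. Hence

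$$|w|\le\Lambda^2\big(8F^2+2\Lambda^2e^{-2|u|}\big)|G|\le8\Lambda^3\,\mathrm{size}(G)\,|F|+4\Lambda^5e^{-N/8}.$$

So (b) holds with some $\Gamma=e^{O(L^2)}$, which we take large enough to bound $|F|$ and $|g_0|$.

*Condition (c).* Suppose $|w|\le\rho$. Then $|a|\le\nu$, or $|b|\le\nu$, or both exceed $\nu$ and $|G|\le\nu$. Write $\approx$ for equality up to $O(\Lambda^2(\Lambda+u_0)\nu)$, which is at most $\theta$ for large $c$.

- If $|a|\le\nu$, then $F(g_0-F)\approx\sigma(u)b^2(u+u_0-\sigma(u))$. This is nonnegative for $u\ge1-u_0$. For smaller $u$ we have $\sigma(u)\le\nu$, so it is $\approx0$.
- If $|b|\le\nu$, then $F(g_0-F)\approx\sigma(-u)a^2(u_0-u-\sigma(-u))$, and the same argument applies.
- In the remaining case $bE_N(u)=a+G$ has the sign of $a$, so $ab>0$. There are three ranges of $u$.
  - If $|u|\le u_0+1$, then (7) gives $|F|\le2\nu$, so $F(g_0-F)\approx0$.
  - If $u>u_0+1$, then $|F-b|\le2\Lambda\nu$, so $F(g_0-F)\approx b^2(u+u_0-1)+ab(u-u_0)\ge0$.
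  - If $u<-u_0-1$, then $|F+a|\le2\Lambda\nu$, so $F(g_0-F)\approx a^2(u_0-u-1)-ab(u+u_0)\ge0$.

*Condition (a).* By $(\ast)$, after adding 1, there is a ratio $r=P_0/Q_0$ with $|u|\le r\le|u|+2$, with $Q_0\ge1$, and with both sizes $e^{O(L^3)}$. Put $t_\pm=(r\pm u)/2$. Then $t_\pm\ge0$, the smaller of the two is at most 1, and

$$\sigma(u)=\frac{e^{-t_-}}{e^{-t_-}+e^{-t_+}}.$$

The denominator is at least $1/e$. Replace each $e^{-t}$ by $1/E_J(t)$ and clear denominators. This yields the polynomials

$$P=Q_0^J\big(bE_J(t_+)-aE_J(t_-)\big),\qquad Q=Q_0^J\big(E_J(t_+)+E_J(t_-)\big)\ge1.$$

By (8), $|P/Q-F|=O(\Lambda e^{-J/8})$. Since $\eta=e^{-O(L^2)}$, some $J=O(L^2)$ suffices. Then $P$ and $Q$ have size $e^{O(L^5)}$.

Thus $q=O(L^5)$, and the polynomial of Lemma 1 has size $e^{O(L^7)}$. ∎

### A.4 Proof of Theorem 3

Apply Proposition 1 with $K$ the unit ball, $\zeta=Y$, $z^*=m$ and $\beta=0$. Let $\hat m(x)$ be the mean of $\pi(x)$.

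Fix a realizable $B$. Put $u=Wx+b$ and $\hat h=Bz-Cx-c$, so that $h-\hat h=B(m-z)$. By Jensen's inequality, it suffices to bound $\mathbf E\|h-\hat h\|^2$.

Use Lemmas 2 and 3 with $\Lambda_1=(\Lambda/\epsilon)^{c_1}$ in place of $\Lambda$, for a large constant $c_1$. The affine functions $u_j$, $u_i-u_j$, $\hat h_j$ and $1-\hat h_j$ have weight at most $\Lambda_1$, and so take values in $[-\Lambda_1,\Lambda_1]$. Substituting them into $g$ gives a polynomial of weight at most $\mathrm{size}(g)$. The stated sample sizes make $\xi\,\mathrm{size}(g)\le\Lambda_1^{-4}$ and $\xi\le\Lambda_1^{-4}$.

**ReLU.** The test $g(u_j,\hat h_j)B_j$ has inner product $g\cdot(h_j-\hat h_j)$ with $m-z$. Lemma 2 and (1) give

$$\mathbf E(h_j-\hat h_j)^2\le2/\Lambda_1.$$

**Sigmoid.** Use Lemma 3 with arguments $(u_j,\hat h_j,1-\hat h_j)$. Then $F=h_j-\hat h_j$, and the same bound follows.

**Softmax.** For each pair $i\ne j$, use Lemma 3 with arguments $(u_i-u_j,\hat h_i,\hat h_j)$. Since $\sigma(u_i-u_j)=h_i/(h_i+h_j)$, we have

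$$\Delta_{ij}:=\langle\hat h_jB_i-\hat h_iB_j,\,m-z\rangle=\hat h_jh_i-\hat h_ih_j=(h_i+h_j)F.$$

As $0\le h_i+h_j\le1$, it follows that $g\Delta_{ij}\ge\Delta_{ij}^2-1/\Lambda_1$. The test $g\cdot(\hat h_jB_i-\hat h_iB_j)$ therefore gives $\mathbf E\Delta_{ij}^2\le2/\Lambda_1$.

The test $(1-\sum_j\hat h_j)\sum_jB_j$ gives $\mathbf E(1-\sum_j\hat h_j)^2\le1/\Lambda_1$. Finally,

$$h_i-\hat h_i=\sum_{j\ne i}\Delta_{ij}+h_i\Big(1-\sum_j\hat h_j\Big).$$

In all three cases, $\mathbf E\|h-\hat h\|^2\le2k^3/\Lambda_1\le\epsilon$. ∎

## B Supplement to Section 3 (Neural Networks)

*Proof of Theorem 4(ii) and (iii).* Let $\Pi=I-AA^+$. The function $A^+m$ equals $h$ plus an affine function, and $\Pi m$ is affine. After replacing $\Lambda$ by $\Lambda^{O(1)}$, both $A^+$ and $\Pi$ are realizable statistics. For $\Pi$, take ReLU units with zero weights.

The learner does not depend on the statistic, so the same $\hat m$ is accurate for both. The identity

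$$\hat m-m=A\,A^+(\hat m-m)+\Pi(\hat m-m)$$

then bounds the full error.

Part (iii) follows from Theorem 3. Part (ii) follows from Theorem 2 with $\beta=0$. Use $\hat S=YY^\top-\Sigma(X)$ when the conditional covariance $\Sigma$ is known, and $\hat S=YY'^\top$ when there are two labels $Y,Y'$. ∎

*Proof of Theorem 4(i).* We remove the condition number by whitening the labels. Here $\|Y\|=\|m(X)\|\le1$. Draw $n_0=\lceil2s/\epsilon\rceil$ examples, and put

$$M=\sum_{i\le n_0}Y_iY_i^\top,\qquad\mathcal G=\{x:m(x)m(x)^\top\preceq M\}.$$

For a fresh example, let $\ell=Y^\top(M+YY^\top)^+Y$. The corresponding quantities for all $n_0+1$ examples sum to a rank, which is at most $s$. By exchangeability, $\mathbf E\ell\le s/(n_0+1)$.

Moreover $YY^\top\preceq\ell(M+YY^\top)$, so $\ell\le1/2$ implies $X\in\mathcal G$. Thus $\Pr(X\notin\mathcal G)\le\epsilon$, where the probability includes the draw of $M$.

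Membership in $\mathcal G$ can be checked from the label. On $\mathcal G$, the label $Y'=(M^+)^{1/2}Y$ has norm at most 1, and $M^{1/2}Y'=Y$. Hence $B'=A^+M^{1/2}$ satisfies

$$B'Y'=h(X),\qquad\|B'\|^2=\sum_{i\le n_0}\|h(X_i)\|^2\le4n_0\Lambda^2.$$

Apply Theorem 2 to the distribution conditioned on $\mathcal G$, with labels $Y'$ and $\hat S=Y'Y'^\top$. Let $\hat m'$ be its output. Predict with $M^{1/2}\hat m'$, projected onto the unit ball.

The range of $M$ lies in the range of $A$. So, on $\mathcal G$,

$$M^{1/2}\hat m'(X)-Y=AB'(\hat m'(X)-Y').$$

With $n=\mathrm{poly}(\Lambda/\epsilon)$ accepted examples, the conditional squared error is therefore at most $\epsilon$. Off $\mathcal G$, the squared error is at most 4.

Except with probability $2\epsilon$, the set $\mathcal G$ has mass at least $1/2$. In that case $4n$ draws contain $n$ accepted examples, except with probability $e^{-n/2}\le\epsilon$. If too few are accepted, output zero. The total expected error is $O(\epsilon)$, and rescaling $\epsilon$ completes the proof. ∎

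## C Supplement to Section 4 (Multiclass Classification)

Suppose the loss of action $a$ has the form $\langle L_a,Y\rangle+c_a$. Choose the action that minimizes $\langle L_a,\hat m(x)\rangle+c_a$. Comparing it with a Bayes action shows that its expected excess risk is at most

$$2\max_a\|L_a\|\cdot\big(\mathbf E\|\hat m-m\|^2\big)^{1/2}.\tag{9}$$

*Proof of Theorem 5.* Embed the classes as the standard basis vectors of $\mathbb R^k$. Then $m=T\,\mathrm{softmax}(Wx+b)$ and $\|T\|\le\sqrt k$. Apply Theorem 4(iii) with accuracy $\epsilon^2/(4k)$. Every loss with values in $[0,1]$ has $\|L_a\|\le\sqrt k$, so (9) gives the risk bound. ∎

## D Supplement to Section 5 (Multi-Label Learning and Subset Ranking)

*Proof of Theorem 6.* Divide the labels by $r\sqrt s$, so that $\|Y\|\le1$. All norm bounds remain $\Lambda^{O(1)}$. Write $Y_i$ and $m_i=A_ih$ for the three blocks of $Y$ and $m$.

We construct $\hat S$ by the three-view symmetrization of [2]. For $i\ne j$, conditional independence gives $\mathbf E[Y_iY_j^\top\mid X]=m_im_j^\top$. It remains to estimate the diagonal blocks.

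Let $H=\mathbf E[hh^\top]$, and for $i\ne j$ let $M_{ij}=\mathbf E[Y_iY_j^\top]=A_iHA_j^\top$. A separate sample of size $n_0$ gives estimates with $\mathbf E\|\hat M_{ij}-M_{ij}\|\le n_0^{-1/2}$.

Choose $R$ to minimize $\|R\hat M_{23}-\hat M_{13}\|$ subject to $\|R\|\le\Lambda^2$. The matrix $A_1A_2^+$ is feasible and solves the corresponding population equation exactly. Hence $\Delta=RA_2-A_1$ satisfies

$$\mathbf E\|\Delta HA_3^\top\|=\mathbf E\|RM_{23}-M_{13}\|\lesssim n_0^{-1/2}.$$

Since $A_3^\top(A_3^+)^\top=I$ and $\|\Delta\|\lesssim1$, it follows that

$$\mathbf E\|\Delta h(X)\|^2=\mathbf E\,\mathrm{tr}(\Delta H\Delta^\top)\lesssim n_0^{-1/2}.$$

Use $Y_1(RY_2)^\top$ as the first diagonal block of $\hat S$. Its conditional mean is $m_1m_1^\top+m_1(\Delta h)^\top$. Treat the other two diagonal blocks cyclically.

Then $\|\hat S\|\lesssim1$, and the bias satisfies $\mathbf E\beta\lesssim n_0^{-1/4}$. Apply Theorem 2 conditionally on the first sample, and then Jensen's inequality. As in Appendix B, polynomial $n_0$ and $n$ give any inverse-polynomial error in $m$.

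The Hamming and DCG losses are affine in $Y$, with coefficient vectors of norm $\Lambda^{O(1)}$. So (9) gives the risk bounds. ∎
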